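\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\dd{\Delta}
\def\e{\varepsilon}
\def\Av{\mathrm{Av}}

\begin{document}
\title{The points of jump of the bootstrapped MLE\\ in the current status model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum likelihood estimator (MLE) in the current status model is a step function, and so is its bootstrap version. We show that the number of points of jump which they have in common is asymptotic to a constant times $n^{1/9}$. The points of jump common to two bootstrap replicates converge, given the data, to a Poisson process which is distribution free on the quantile scale. Both results come from a phase transition for weighted MLEs, in which a pair of replicates of Efron's bootstrap is exactly critical. We also give applications to subsampling and to growing samples.
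\end{abstract}

\section{Introduction}
Current status data consist of pairs $(T_i,\dd_i)$, where $T_i\sim G$ is an inspection time and $\dd_i$ records whether an event time with distribution function $F_0$ has passed at time $T_i$. The MLE $F_n$ of $F_0$ is a step function (\cite{GW}). It selects a few of the inspection times as its points of jump, and in this way divides the sample into groups without a tuning parameter. For estimators of this type the number of jumps is of order $n^{1/3}$. This is studied for isotonic regression in \cite{MW}, and a central limit theorem for the Grenander estimator is given in \cite{G11}. Deterministic bounds for binary responses can be found in \cite{RBRS}.

Let $\hat F_n$ be the MLE in a sample drawn with replacement from the data (\cite{Efron}). The values of $\hat F_n$ are well understood. Locally, $F_n$ is driven by a Brownian motion and $\hat F_n$ by the sum of this Brownian motion and an independent one, which makes the bootstrap inconsistent; see \cite{AH}, and \cite{Kos,SBW} for the Grenander estimator. Groeneboom and Hendrickx \cite{GH} show that $\hat F_n$ is nevertheless at $L_p$-distance of order $n^{-1/3}$ from $F_0$, and use this to justify the bootstrap for the smoothed MLE.

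We ask whether the bootstrap reproduces the \emph{points of jump}. Both estimators choose these from the same $n$ inspection times, and a user who wants to know whether a step of $F_n$ is stable may well count how often it reappears in the replicates. To our knowledge this question has not been studied. The Brownian limit does not answer it, because an exact coincidence of two jumps depends on all scales, down to single observations.

We prove that $F_n$ and $\hat F_n$ share asymptotically $cn^{1/9}$ jumps, where the dependence of $c$ on $F_0$ and $G$ is explicit. Two independent replicates share a bounded number of jumps in any interior interval. These form a Poisson process in the limit, with an intensity which does not involve $G$. More generally, for two weighted MLEs we find the asymptotic number of common jumps as a function of a correlation $\rho$ between the weights. There is a phase transition at $\rho=1/2$, which is the value for two replicates of Efron's bootstrap.

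A common jump forces two planar random walks to stay in a quadrant. The exit exponent of Brownian motion from a wedge goes back to Spitzer \cite{Sp}. Denisov and Wachtel \cite{DW} obtain exact asymptotics for centered i.i.d.\ walks in cones, and we use their idea of treating the Brownian harmonic function as nearly harmonic for the walk. Their theorems do not apply directly: our walks have a varying drift, their steps depend on $n$, and the event of interest is a union over two unknown slopes. We therefore prove the estimates we need. The exponent $3/4$ which appears for two replicates is familiar from the capture problem with two pursuers in \cite{BG}.

Section \ref{sec:model} describes the points of jump of a weighted MLE. The general result is stated in Section \ref{sec:main} and applied in Section \ref{sec:appl}. Section \ref{sec:disc} lists some remaining questions, and all proofs are collected in Section \ref{sec:app}.

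\section{The weighted MLE and its points of jump}\label{sec:model}
The data $Z_i=(T_i,\dd_i)$, $i\le n$, are i.i.d., with $P(\dd_i=1\mid T_i)=F_0(T_i)$. We work under the smoothness conditions of Lemma 3.1 in \cite{GH}:
\begin{itemize}
\item[(A1)] $F_0$ and $G$ are concentrated on $[0,R]$ and have densities $f_0$ and $g$ which are continuous and strictly positive on $[0,R]$.
\end{itemize}
Relabel the data so that $T_1<\dots<T_n$. For weights $w_i\ge0$, the weighted MLE maximizes
\[
\sum_{i=1}^n w_i\bigl[\dd_i\log F(T_i)+(1-\dd_i)\log\{1-F(T_i)\}\bigr].
\]
We take the usual version: a right-continuous step function which starts at zero and jumps only at points $T_i$ with $w_i>0$. Its set of jumps is denoted by $J(w)$.

Write $\Av[j,k]=\sum_{l=j}^kw_l\dd_l/\sum_{l=j}^kw_l$ and
\begin{equation}\label{b}
b_i^-=\max_{j<i}\Av[j,i-1],\qquad b_i^+=\min_{k\ge i}\Av[i,k].
\end{equation}
Averages with denominator zero are omitted, an empty maximum is $0$ and an empty minimum is $1$. The MLE is the slope of the greatest convex minorant of the weighted cusum diagram, and the averages are the slopes of the chords of this diagram. Hence
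\[
T_i\in J(w)\iff w_i>0\ \text{ and }\ b_i^-<b_i^+ .
\]
For $b\in[0,1]$ we have the following form of the switch relation:
\begin{equation}\label{switch}
\begin{aligned}
b_i^+\ge b&\iff \textstyle\sum_{j=i}^k w_j(\dd_j-b)\ge0\ \text{ for all }k\ge i,\\
b_i^-\le b&\iff \textstyle\sum_{j=k}^{i-1} w_j(b-\dd_j)\ge0\ \text{ for all }k<i.
\end{aligned}
\end{equation}

\section{Common jumps of two weighted MLEs}\label{sec:main}
From now on $w_i=(w_i^{(1)},w_i^{(2)})$ is a pair of random weights, with a law which may depend on $n$. We write $O(n^{-\infty})$ for a quantity which is $O(n^{-\alpha})$ for every $\alpha$.
\begin{itemize}
\item[(A2)] The pairs $w_1,\dots,w_n$ are exchangeable and independent of the data. There are a law $\nu$ on $[0,\infty)^2$ with finite moments of all orders and numbers $\e_n\to0$ with the following property. For $k=\lfloor n^{3/4}\rfloor$, the vector $(w_1,\dots,w_k)$ has a density $L_n\le1+\e_n$ with respect to $\nu^k$, and $\nu^k(L_n<1-\e_n)=O(n^{-\infty})$.
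\end{itemize}
This covers i.i.d.\ pairs and, as we check in Section \ref{sec:appl}, sampling with or without replacement. Define
\[
\rho=\frac{E_\nu\, w^{(1)}w^{(2)}}{\{E_\nu (w^{(1)})^2\,E_\nu (w^{(2)})^2\}^{1/2}},\qquad
p=\frac{\pi}{\arccos(-\rho)},\qquad \gamma=1-\frac{2p}3 .
\]
If $0<\rho<1$, then $1<p<2$, and $\gamma$ has the sign of $\rho-1/2$. Let
\[
\Pi_n(I)=\#\bigl(J(w^{(1)})\cap J(w^{(2)})\cap I\bigr)
\]
be the point process of common jumps.

\begin{theorem}\label{thm:main}
Assume (A1), (A2) and $0<\rho<1$. There is a measurable, locally bounded function $\lambda_\nu:(0,1)\to(0,\infty)$, depending only on $\nu$, such that for each compact interval $I\subset(0,R)$,
\begin{equation}\label{mean}
n^{-\gamma}E\,\Pi_n(I)\longrightarrow\Lambda(I):=\int_I\lambda_\nu(F_0(t))\,f_0(t)^{1-\gamma}g(t)^{\gamma}\,dt .
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] If $\rho>1/2$, then $\Lambda([0,R])<\infty$ and $n^{-\gamma}\Pi_n(I)\to\Lambda(I)$ in $L_1$ for every interval $I\subset[0,R]$.
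\item[(ii)] If $\rho=1/2$, then $\Pi_n$ converges in distribution, for the vague topology on $(0,R)$, to the Poisson process with intensity measure $\Lambda$. Also, $E\,\Pi_n([0,R])=O(\log n)$.
\item[(iii)] If $\rho<1/2$, then $P\{\Pi_n(I)=0\}\to1$ for each compact $I\subset(0,R)$. Also, $E\,\Pi_n([0,R])=O(1)$.
\end{itemize}
\end{theorem}

The exponent can be explained as follows. By (\ref{switch}), a common jump at $T_i$ requires a planar walk with correlation $\rho$ to stay in the positive quadrant, once to the right of $i$ and once to the left. After about $N=n^{2/3}$ steps the drift keeps the walk there. Each side has probability of order $N^{-p/2}$, and there are $n$ candidates, which gives $nN^{-p}=n^\gamma$.

The proof in Section \ref{sec:app} shows that
\begin{equation}\label{lambda}
\lambda_\nu(a)=\kappa\,V_+(a)V_-(a)\,\{a(1-a)\}^{-p/3}.
\end{equation}
Here $V_\pm(a)$ are defined in (\ref{V}) in terms of i.i.d.\ walks and describe the first few steps. The constant $\kappa$, defined in (\ref{kappa}), comes from planar Brownian motion with a parabolic drift.

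\section{Applications}\label{sec:appl}
We first verify (A2). The weights of a resample of size $m=\lfloor cn\rfloor$ are i.i.d.\ variables conditioned to have sum $m$. These variables are Poisson$(c)$ for sampling with replacement, and Bernoulli$(c)$, $c<1$, for sampling without replacement. If $\mathsf S_j$ denotes the sum of $j$ of them, the density in (A2), at a point with coordinate sum $s$, is
\[
P(\mathsf S_{n-k}=m-s)/P(\mathsf S_n=m).
\]
By the local central limit theorem this is at most $1+o(1)$ uniformly in $s$, and it is $1+o(1)$ uniformly for $|s-ck|\le n^{2/5}$. The other values of $s$ have probability $O(n^{-\infty})$. So (A2) holds for two independent resamples, and for one resample paired with the constant weights $1$.

\subsection{The nonparametric bootstrap}
Let $J_n$ be the set of jumps of $F_n$, and let $\hat J_n$ and $\hat J_n'$ be the sets of jumps in two independent bootstrap samples of size $n$. For the pair $(J_n,\hat J_n)$ we have $\rho=1/\sqrt2$, $p=4/3$ and $\gamma=1/9$. For the pair $(\hat J_n,\hat J_n')$ we have $\rho=1/2$, $p=3/2$ and $\gamma=0$. Denote the corresponding functions (\ref{lambda}) by $\lambda_1$ and $\lambda_2$. Finally, with $P_{M|Z}$ the bootstrap probability given the data, let
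\[
q_i=P_{M|Z}(T_i\in\hat J_n)
\]
be the frequency with which the bootstrap selects $T_i$.

\begin{theorem}\label{thm:efron}
Assume (A1).
\begin{itemize}
\item[(i)] We have, in $L_1$,
\[
n^{-1/9}\,\#(J_n\cap\hat J_n)\longrightarrow\int_0^R\lambda_1(F_0(t))\,f_0(t)^{8/9}g(t)^{1/9}\,dt\in(0,\infty).
\]
\item[(ii)] Given the data, in probability, the point process $\{F_0(t):t\in\hat J_n\cap\hat J_n'\}$ converges in distribution to the Poisson process on $(0,1)$ with intensity $\lambda_2$. This limit depends neither on $F_0$ nor on $G$.
\item[(iii)] For each compact interval $I\subset(0,R)$ there is a $c>0$ such that
\[
\sum_{T_i\in I}q_i^2\stackrel{p}{\longrightarrow}\int_{F_0(I)}\lambda_2(a)\,da,\qquad
P\Bigl\{\max_{T_i\in I}q_i>n^{-c}\Bigr\}\to0 .
\]
\end{itemize}
\end{theorem}

So the bootstrap recovers a growing number of the jumps of the MLE, but none of them regularly. A rule which retains the steps that appear in a fixed fraction of the bootstrap distribution will, with probability tending to one, retain no step in $I$.

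\subsection{Other resample sizes and growing samples}
For resamples of size $\lfloor cn\rfloor$, the table gives $\rho$ and the value $c^*$ at which $\rho=1/2$. Parts (i), (ii) and (iii) of Theorem \ref{thm:main} apply for $c>c^*$, $c=c^*$ and $c<c^*$, respectively.
\begin{center}
\begin{tabular}{l|cc|cc}
\hline
&\multicolumn{2}{c|}{MLE and one replicate}&\multicolumn{2}{c}{Two replicates}\\
Sampling&$\rho$&$c^*$&$\rho$&$c^*$\\ \hline
with replacement&$\sqrt{c/(1+c)}$&$1/3$&$c/(1+c)$&$1$\\
without replacement&$\sqrt c$&$1/4$&$c$&$1/2$\\ \hline
\end{tabular}
\end{center}
The Bayesian bootstrap corresponds to i.i.d.\ exponential weights and has the same two values of $\rho$ as Efron's bootstrap.

The first $\lfloor cn\rfloor$ observations, in order of arrival, form a subsample without replacement. This tells us how long a step of the MLE lasts when the sample grows.

\begin{corollary}
Assume (A1), let $I\subset(0,R)$ be a compact interval of positive length, and consider the number of jumps in $I$ common to $F_{\lfloor cn\rfloor}$ and $F_n$. It tends to infinity in probability if $1/4<c<1$, has a nondegenerate Poisson limit if $c=1/4$, and tends to zero in probability if $0<c<1/4$.
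\end{corollary}

In particular, of the order $n^{1/9}$ steps survive a doubling of the sample, and with probability tending to one no step in $I$ survives a fivefold increase.

\section{Discussion}\label{sec:disc}
The bootstrap MLE has the same rate of convergence as the MLE, but it groups the observations in an almost entirely different way. The overlap is determined by the angle $\arccos(-\rho)$. For two bootstrap replicates this angle is $2\pi/3$, and the resulting exponent exactly balances the cube root scaling.

We have no closed form for $\lambda_\nu$. In case (i) of Theorem \ref{thm:main} we expect asymptotic normality with variance equivalent to the mean, and in case (ii) we expect that $\log n$ is the exact order of the count on all of $[0,R]$. We have not proved either statement. It would also be interesting to have the corresponding results for the Grenander estimator, and to know the exponents for the jumps common to three or more replicates, which lead to cones in higher dimensions.

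\section{Appendix}\label{sec:app}
Rescaling a weight sequence does not change the MLE, so we assume $E_\nu(w^{(1)})^2=E_\nu(w^{(2)})^2=1$. Put $\mu=E_\nu w$, $\Sigma=E_\nu ww^T$ and $K=[0,\infty)^2$. Products of vectors and inequalities between vectors are taken coordinatewise, and a scalar $a$ is identified with $(a,a)$. We write $|y|$ for the maximum norm and $\max y$ for the largest coordinate of $y$. The constants $c,C>0$ may change from line to line.

\subsection{Two lemmas on paths in a quadrant}
The wedge $\Sigma^{-1/2}K$ has opening $\arccos(-\rho)=\pi/p$. For $z\in K$, let $(r,\theta)$ be the polar coordinates of $\Sigma^{-1/2}z$, with $\theta\in[0,\pi/p]$ measured from one side, and let $u(z)=r^p\sin p\theta$. On $K\setminus\{0\}$,
\begin{equation}\label{u}
\operatorname{tr}(\Sigma D^2u)=0,\qquad u(z)\asymp|z|^{p-1}\min(z_1,z_2).
\end{equation}
Extend $u$ to a function on $\R^2$ which is homogeneous of degree $p$ and smooth outside the origin. Its derivatives of order $j$ are $O(|z|^{p-j})$.

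\begin{lemma}\label{lem:walk}
Let $X_1,X_2,\dots$ be independent random vectors in $\R^2$ with
\begin{equation}\label{hyp}
|EX_j|\le\delta,\qquad|EX_jX_j^T-\Sigma|\le\delta,\qquad E|X_j|^\alpha\le c_\alpha\ \text{ for all }\alpha\ge1 ,
\end{equation}
where $0\le\delta\le1$. Let $S_k=X_1+\dots+X_k$, $\tau_z=\min\{k:z+S_k\notin K\}$ and $\beta=(p-1)/2$. For $z\in K$ and $1\le k\le\delta^{-2}$ the following holds, with $C$ depending only on $\rho$ and $(c_\alpha)$.
\begin{itemize}
\item[(a)] $P(\tau_z>k)\le C(1+|z|)^pk^{-p/2}$.
\item[(b)] If $m\le k$ is a power of $2$ and $A\in\sigma(X_1,\dots,X_m)$, then
\begin{multline*}
\bigl|E[u(z+S_k);A,\tau_z>k]-E[u(z+S_m);A,\tau_z>m]\bigr|\\ \le C(1+|z|)^p(m^{-\beta}+\delta\sqrt k).
\end{multline*}
\end{itemize}
\end{lemma}

\begin{proof}
Put $\omega_k(z)=\sqrt k(\sqrt k+|z|)^{p-1}$. We first show that, for $l\le k\le\delta^{-2}$,
\begin{equation}\label{step1}
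\bigl|E[u(z+S_l);\tau_z>l]-u(z)\bigr|\le e_k\,\omega_k(z),\qquad e_k=C(k^{-\beta}+\delta\sqrt k).
\end{equation}
For $|y|\ge1$, the remainder in the second order Taylor expansion of $u(y+v)$ is at most $C|y|^{p-3}|v|^3$. (If $|v|>|y|/2$, each term separately satisfies this bound.) By (\ref{u}) and (\ref{hyp}) we get, for all $y\in K$,
\[
|Eu(y+X_j)-u(y)|\le C\delta(1+|y|)^{p-1}+C(1+|y|)^{p-3}.
\]
By the Berry--Esseen theorem, a coordinate of $S_j$ falls in a given unit interval with probability at most $C(1+j)^{-1/2}$. Since $p<2$, this implies $E(1+|z+S_j|)^{p-3}\le C(1+j)^{-1/2}$. Summing over $j<l$ gives
\[
|Eu(z+S_{l\wedge\tau_z})-u(z)|\le C\delta k(\sqrt k+|z|)^{p-1}+C\sqrt k .
\]
If $\tau_z\le l$, the step at time $\tau_z$ meets $\partial K$, where $u=0$. Hence
\[
|u(z+S_{\tau_z})|\le C\max_{j\le k}|X_j|\,\bigl(|z|+\max_{j\le k}|S_j|\bigr)^{p-1}.
\]
The right side has expectation at most $Ck^{1/\alpha}(\sqrt k+|z|)^{p-1}$ for any fixed $\alpha\ge2$. Taking $1/\alpha\le1/2-\beta$ proves (\ref{step1}).

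Next we show that there are $k_0$ and $C_1$ such that, for $k_0\le k\le\delta^{-2}$,
\begin{equation}\label{step2}
E[\omega_{2k}(z+S_k);\tau_z>k]\le\tfrac12\omega_k(z)+C_1u(z).
\end{equation}
By the Cauchy--Schwarz inequality, the left side is at most $C\omega_k(z)P(\tau_z>k)^{1/2}$. Suppose that $\min(z_1,z_2)\le\eta\sqrt k$. Since $\delta\le k^{-1/2}$, the invariance principle gives, uniformly as $k\to\infty$,
\[
P(\tau_z>k)\le P\Bigl\{\inf_{t\le1}(B_1(t)+t)\ge-\eta\Bigr\}+o(1),
\]
where $B_1$ is a standard Brownian motion. This gives (\ref{step2}) for such $z$, if $\eta$ is small and $k_0$ is large. For all other $z$ we have $\omega_k(z)\le C_\eta u(z)$ by (\ref{u}), and (\ref{step2}) holds again.

Now let $\Omega_k=E[\omega_k(z+S_k);\tau_z>k]$ and $H_k=E[u(z+S_k);\tau_z>k]$. For $k_0\le k\le\delta^{-2}/2$, the Markov property gives
\[
\Omega_{2k}\le\tfrac12\Omega_k+C_1H_k,\qquad H_{2k}\le H_k+e_k\Omega_k.
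\]
So $\max(\Omega_k,2C_1H_k)$ grows at most by the factor $1+2C_1e_k$ when $k$ is doubled. The sum of the $e_k$ over the powers of $2$ up to $\delta^{-2}$ is bounded. Therefore $\Omega_k\le C(1+|z|)^p$ for these $k$. Part (a) follows because $\omega_k\ge k^{p/2}$. By (\ref{step1}), the left side in (b) is at most the sum of $e_j\Omega_j$ over the powers of two $j\in[m,k]$, which proves (b).
\end{proof}

Let $B$ be a planar Brownian motion with covariance $\Sigma$. For fixed $x\in\R^2$ define
\[
\Psi_t(z)=P\Bigl\{z+B(s)+\mu\int_t^{t+s}(v-x)\,dv\in K\ \text{ for all }s\ge0\Bigr\}.
\]

\begin{lemma}\label{lem:BM}
We have $\Psi_t(z)\le C|z|^p$ for $z\in K$ and $0\le t\le2$, where $C$ may depend on $x$. There are numbers $Q_t(x)$, bounded in $t\in(0,1]$, such that
\[
t^{-p/2}\Psi_t(\sqrt t\,z)-Q_t(x)u(z)\to0,\qquad t\downarrow0,
\]
uniformly for $z$ in bounded subsets of $K$. Moreover, $\liminf_{t\downarrow0}Q_t(0)>0$.
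\end{lemma}

\begin{proof}
Sample the process at the times $j/k\le1$ and multiply it by $\sqrt k$. Lemma \ref{lem:walk}(a), with $\delta=C/\sqrt k$, gives $\Psi_t(z)\le C(1+\sqrt k|z|)^pk^{-p/2}$. Letting $k\to\infty$ proves the first claim.

Let $h_t(z,y)$ be the transition density of $B$, killed on leaving $K$. If $(r,\theta)$ and $(r',\theta')$ are the polar coordinates belonging to $z$ and $y$, the classical expansion for a wedge (see \cite{BS}) is
\[
h_1(z,y)=c\,e^{-(r^2+r'^2)/2}\sum_{j\ge1}I_{jp}(rr')\sin(jp\theta)\sin(jp\theta'),
\]
with $I_\alpha$ the modified Bessel function. We have $|\sin jp\theta|\le j\sin p\theta$ and $I_\alpha(v)\le(v/2)^\alpha e^v/\Gamma(\alpha+1)$. Hence, as $z\to0$ in the interior of $K$, the ratio $h_1(z,y)/u(z)$ is bounded by $Ce^{-c|y|^2}$ and converges to a function $h(y)$, which is positive in the interior of $K$.

Put $s=t^{2/3}$. During a time $s$ the drift moves the process by at most $Cs=o(\sqrt t)$. Since $\Psi_{t+s}$ increases in each coordinate, $\Psi_t(\sqrt tz)$ lies between the values of
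\[
\int h_s(z',y)\Psi_{t+s}(y)\,dy
\]
at $z'=\sqrt tz\pm Cs$, where the integral is zero for $z'\notin K$. Now $z'/\sqrt s\to0$. By scaling and the first claim, the integral equals $1_K(z')u(z')\{Q_t(x)+o(1)\}$, where
\[
Q_t(x)=\int h(y)\,s^{-p/2}\Psi_{t+s}(\sqrt s\,y)\,dy
\]
is bounded. The second claim follows, since $t^{-p/2}1_K(z')u(z')\to u(z)$ uniformly on bounded sets.

If $x=0$, the drift is nonnegative and increasing. So $\Psi_t(z)\ge\int h_1(z,y)\Psi_1(y)\,dy\ge cu(z)$ for small $z$, which gives the last claim.
\end{proof}

\subsection{The probability of a common jump}
Put $T_0=0$ and $T_{n+1}=R$. By Bernstein's inequality for uniform spacings, with probability $1-O(n^{-\infty})$,
\[
|G(T_j)-G(T_i)-(j-i)/n|\le n^{-1}\sqrt{j-i}\,\log^2n,\qquad0\le i<j\le n+1 .
\]
We condition on an arbitrary sequence of designs $(T_i)$ with this property. It is enough to prove the theorems in this setting, since $\Pi_n([0,R])\le n$ and the limits do not depend on the sequence. The $\dd_i$ are then independent Bernoulli variables with means $a_i=F_0(T_i)$, and
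\begin{equation}\label{design}
ck/n\le a_{i+k}-a_i\le Ck/n\qquad\text{for }k\ge n^{1/4}.
\end{equation}
We put
\[
\sigma_i^2=a_i(1-a_i),\qquad\varphi=F_0\circ G^{-1},\qquad N=\lfloor n^{2/3}\rfloor,\qquad W=\lfloor n^{7/10}\rfloor.
\]
An index $i$ is called \emph{interior} if $i/n$ lies in a fixed compact subset of $(0,1)$, on which the constants may depend.

Under $P_\nu$ the pairs of weights are i.i.d.\ with law $\nu$. By (A2), if an event $A$ involves the weights of at most $n^{3/4}$ given indices, then
\begin{equation}\label{transfer}
(1-\e_n)P_\nu(A)-O(n^{-\infty})\le P(A)\le(1+\e_n)P_\nu(A).
\end{equation}

For $k\le W$, define $b_{i,k}^\pm\in[0,1]^2$ by (\ref{b}), applied to the two weight sequences, but using only averages over at most $k$ indices. Put
\[
Y_{i,k}^\pm=\pm\sqrt N\,(b_{i,k}^\pm-a_i),\qquad
\xi_{i,k}=1\{w_i>0,\ Y_{i,k}^++Y_{i,k}^->0\},\qquad\xi_i=\xi_{i,W}.
\]
Both $Y^\pm_{i,k}$ and $\xi_{i,k}$ decrease in $k$. The vector $Y_{i,k}^+$ involves the indices $i,\dots,i+k-1$, and $Y_{i,k}^-$ involves $i-k,\dots,i-1$.

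\begin{lemma}\label{lem:local}
Let $\e>0$. Under both $P$ and $P_\nu$, the following holds for all interior $i$ with probability $1-O(n^{-\infty})$: we have $Y_{i,N}^\pm\le n^\e$, and $\xi_i=1$ if and only if $T_i$ is a common jump.
\end{lemma}

\begin{proof}
We may assume $\e<1/15$. Use Rosenthal's inequality, Markov's inequality and (\ref{transfer}). With probability $1-O(n^{-\infty})$, the sums of $w_j\dd_j-\mu a_j$ and of $w_j-\mu$ over all index intervals of length at most $2N$ are bounded in norm by $n^{1/3+\e/2}$. An interval of length at least $N$ can be cut into pieces with lengths between $N$ and $2N$. So the weighted averages over it are within $Cn^{-1/3+\e/2}$ of the arithmetic mean of the $a_j$.

For the interval of length $N$ starting at $i$, this mean is $a_i+O(n^{-1/3})$, which gives $Y_{i,N}^+\le n^\e$. For lengths exceeding $W$ the mean is at least $a_i+cn^{-3/10}$, by (\ref{design}). These intervals therefore do not attain the minimum in (\ref{b}). The left side is treated in the same way.
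\end{proof}

\begin{lemma}\label{lem:arm}
Fix $D,\alpha\ge1$. For interior $i$, $k\le N$ and $l\ge1$,
\begin{align}
P_\nu(Y_{i,k}^\pm\ge-l)&\le Cl^pk^{-p/2},\label{arm1}\\
P_\nu(Y_{i,N}^\pm\ge-Dl,\ \max Y_{i,N}^\pm\ge l)&\le Cl^{-\alpha}N^{-p/2}.\label{arm2}
\end{align}
\end{lemma}

\begin{proof}
We treat the sign $+$. In (\ref{arm1}) we may assume $l\le c\sqrt N$, since otherwise the bound is trivial. By (\ref{switch}), the event says that the walk with steps
\begin{equation}\label{steps}
w_j(\dd_j-b)/\sigma_i,\qquad j=i,i+1,\dots,
\end{equation}
where $b=a_i-l/\sqrt N$, stays in $K$ for $k$ steps. As $|a_j-a_i|\le C/\sqrt N$, these steps satisfy (\ref{hyp}) with $\delta=Cl/\sqrt N$. Now apply Lemma \ref{lem:walk}(a) at time $\min(k,\lfloor\delta^{-2}\rfloor)$.

Let $\bar S_k$ be the centered sum of the first $k$ steps (\ref{steps}), now for any $b\in[0,1]^2$. Cut it into its first term and the blocks of steps $(2^s,2^{s+1}]$. Such a block is independent of $Y_{i,2^s}^+$. For $\alpha\ge2$, Minkowski's inequality and (\ref{arm1}) give
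\begin{equation}\label{moment}
\begin{aligned}
\bigl\|\bar S_k\,1\{Y_{i,k}^+\ge-l\}\bigr\|_\alpha&\le C+C\sum_{2^s<k}2^{s/2}(l^p2^{-sp/2})^{1/\alpha}\\
&\le C\sqrt k\,(l^pk^{-p/2})^{1/\alpha}.
\end{aligned}
\end{equation}

If $\max Y_{i,N}^+\ge l$, then $b=a_i+l/\sqrt N\le1$, and for this $b$ the sum of $N$ steps has a nonnegative coordinate. The expectation of this coordinate is at most $-cl\sqrt N$, once $l$ exceeds a constant. So $|\bar S_N|\ge cl\sqrt N$. Markov's inequality and (\ref{moment}), with $Dl$ for $l$ and $\alpha+2$ for $\alpha$, prove (\ref{arm2}). For bounded $l$ it follows from (\ref{arm1}).
\end{proof}

Let $\mathcal E$ be the set of $a\in(0,1)$ which are an atom under $P_\nu$ of a coordinate of $\Av[1,k]$, for some $k$ and some fixed values $\dd_1,\dots,\dd_k\in\{0,1\}$. This set is countable.

\begin{lemma}\label{lem:pairs}
For interior indices the following holds.
\begin{itemize}
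\item[(a)] If $N\le k\le W$ and $l\ge1$, then $E_\nu\xi_{i,k}\le CN^{-p}$ and
\[
P_\nu(\xi_{i,k}=1,\ |Y_{i,k}^+|\vee|Y_{i,k}^-|\ge l)\le Cl^{-1}N^{-p}.
\]
\item[(b)] $E_\nu\xi_i\xi_{i+d}\le CN^{-p}(d\wedge N)^{-p}$ for $d\ge1$.
\item[(c)] If $d\ge1$ is fixed and $a_i\to a\notin\mathcal E$, then $E_\nu\xi_i\xi_{i+d}=o(N^{-p})$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $\xi_{i,k}=1$, then $L=|Y_{i,k}^+|\vee|Y_{i,k}^-|$ is the largest of the four coordinates. If also $l\le L<2l$, then the independent vectors $Y_{i,N}^\pm$ are both at least $-2l$, and one of them has a coordinate at least $l$. By Lemma \ref{lem:arm} this has probability at most $Cl^{-1}N^{-p}$. Sum over $l,2l,4l,\dots$. The case $L<1$ is covered by (\ref{arm1}).

(b) Put $j=i+d$. If $d\ge2N$, use (a) and the independence of $\xi_{i,N}$ and $\xi_{j,N}$. If $d<2N$ and $\xi_i\xi_j=1$, then
\[
b_{i,W}^-<b_{i,W}^+\le\Av[i,j-1]\le b_{j,W}^-<b_{j,W}^+ .
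\]
Let $L=\max(1,\max Y_{i,W}^-,\max Y_{j,W}^+)$, and suppose that $l\le L<2l$ with $l\in\{1,2,4,\dots\}$. Then all five vectors in the display are within $Dl/\sqrt N$ of both $a_i$ and $a_j$, for a constant $D$. With $e=\lfloor d/2\rfloor$, the four independent vectors
\[
Y_{i,N}^-,\qquad Y_{i,e}^+,\qquad Y_{j,e}^-,\qquad Y_{j,N}^+
\]
are therefore at least $-Dl$. (For $d=1$ omit the middle two.) If $l\ge2$, one of the outer two also has a coordinate at least $l$. By Lemma \ref{lem:arm} the probability is at most $Cl^{-1}N^{-p}d^{-p}$, and we sum over $l$.

(c) In this argument, replace the two middle events by the event that $w_i>0$ and $|\Av[i,j-1]-a_i|\le Dl/\sqrt N$. For each $l$ its probability tends to zero, because $a\notin\mathcal E$. Apply dominated convergence to the sum over $l$.
\end{proof}

\begin{lemma}\label{lem:exact}
There is a function $\lambda_\nu$ as described in Theorem \ref{thm:main} such that, if $i/n\to s\in(0,1)$ and $a=\varphi(s)\notin\mathcal E$,
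\[
n^{2p/3}E_\nu\xi_i\to\lambda_\nu(a)\,\varphi'(s)^{2p/3}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the constants $V_\pm$.} Let $\sigma^2=a(1-a)$. Let $S^\pm$ be the walk with i.i.d.\ steps $\pm w(\dd-a)/\sigma$, where $w\sim\nu$ and $\dd\sim\text{Bernoulli}(a)$ are independent. Let $A^+$ be the event that both weights in the first step are positive, and let $A^-$ be the sure event. By Lemma \ref{lem:walk}(b) with $\delta=0$, the limits
\begin{equation}\label{V}
V_\pm(a)=\lim_{k\to\infty}E[u(S_k^\pm);A^\pm,\tau_0>k]
\end{equation}
exist for every $a\in(0,1)$. They are measurable and locally bounded in $a$.

They are also positive. Indeed, (\ref{step1}) and Lemma \ref{lem:walk}(b), with $m\asymp|z|^2$, show that
\[
\lim_kE[u(z+S_k^\pm);\tau_z>k]=u(z)+O(|z|),\qquad|z|\to\infty .
\]
This is positive if $z$ is large and its direction is close to that of $\mu$. With positive probability, $A^\pm$ occurs and the walk reaches such a point without leaving $K$. For this it suffices to start with a long run of $\dd=1$ for $S^+$, or of $\dd=0$ for $S^-$.

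\emph{Step 2: one side.} Put $\tilde N=(n\sigma/\varphi'(s))^{2/3}$ and $\tilde Y^\pm=\pm\sqrt{\tilde N}(b_{i,W}^\pm-a_i)/\sigma_i$. From here on $A^+=\{w_i>0\}$. We claim that $Q(x)=\lim_{t\downarrow0}Q_t(x)$ exists and that, whenever $x_n\to x\in\R^2$,
\begin{equation}\label{oneside}
\tilde N^{p/2}P_\nu(\tilde Y^\pm\ge x_n,\,A^\pm)\to V_\pm(a)Q(x).
\end{equation}
We again treat the sign $+$. Let $S$ be the walk (\ref{steps}) with $b=a_i+\sigma_ix_n/\sqrt{\tilde N}$, and let $\tau$ be its exit time from $K$. The left side of (\ref{oneside}) is $y_n=\tilde N^{p/2}P_\nu(A^+,\tau>W)$. Fix a small $t>0$ and put $k=\lfloor t\tilde N\rfloor$.

Step number $\lfloor v\tilde N\rfloor$ has mean $\mu(v-x+o(1))/\sqrt{\tilde N}$, locally uniformly in $v$. So the increments after time $k$, with time scaled by $\tilde N$ and space by $\sqrt{\tilde N}$, converge weakly on compact time intervals to the process in the definition of $\Psi_t$. For large $D$ and $D\tilde N\le j\le W$, (\ref{design}) gives $E_\nu(S_j-S_k)\ge cj^2/n$. By Kolmogorov's inequality on dyadic ranges, the probability that $S_j-S_k\notin K$ for some such $j$ is $O(D^{-3})$.

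Hence the coordinatewise minimum of $(S_j-S_k)/\sqrt{\tilde N}$ over $k\le j\le W$ converges in distribution to that of the limit process. The latter has continuous marginals, so the probability of surviving from a starting point $z$ converges to $\Psi_t(z)$ uniformly in $z$. Since $\tilde N^{p/2}P_\nu(\tau>k)$ is bounded for fixed $t$, we get
\[
y_n=\tilde N^{p/2}E_\nu\bigl[\Psi_t(S_k/\sqrt{\tilde N});A^+,\tau>k\bigr]+o(1).
\]

By (\ref{arm1}) and (\ref{moment}), $E_\nu[1+|S_k|^2/k;\tau>k]\le Ck^{-p/2}$, with $C$ independent of $t$. Apply Lemma \ref{lem:BM} at $z=S_k/\sqrt{t\tilde N}$. Both $t^{-p/2}\Psi_t(\sqrt tz)$ and $u(z)$ are at most $C|z|^p$ with $p<2$, so the contribution of large $z$ is uniformly small. Therefore
\[
\lim_{t\downarrow0}\limsup_{n}\bigl|y_n-Q_t(x)\,E_\nu[u(S_k);A^+,\tau>k]\bigr|=0.
\]

By Lemma \ref{lem:walk}(b), replacing $k$ in the last expectation by a fixed power of two $m$ changes it by $O(m^{-\beta}+\sqrt t)$. For fixed $m$, the expectation converges to the corresponding one for $S^+$. This follows by dominated convergence: since $a\notin\mathcal E$, almost surely each coordinate of each partial sum either vanishes for all $b$ or is nonzero at $b=a$. Letting $m\to\infty$ we obtain
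\[
\lim_{t\downarrow0}\limsup_n|y_n-Q_t(x)V_+(a)|=0 .
\]
Here $y_n$ does not depend on $t$, $Q_t(x)$ does not depend on $n$, and $V_+(a)>0$. So both converge, and (\ref{oneside}) follows.

\emph{Step 3: both sides.} Consider the measures $\mathcal M_n^\pm=\tilde N^{p/2}P_\nu(\tilde Y^\pm\in\cdot\,,A^\pm)$ on $\R^2$. Because (\ref{oneside}) holds for all sequences $x_n\to x$, the function $Q$ is continuous. Thus $\mathcal M_n^\pm\to V_\pm(a)\mathcal M$ vaguely, where the measure $\mathcal M$ is determined by $Q$ and gives no mass to lines parallel to the axes. By (\ref{arm2}) and Lemma \ref{lem:BM}, $\mathcal M(K)=Q(0)>0$. Hence
\begin{equation}\label{kappa}
\kappa=(\mathcal M\otimes\mathcal M)\{(y,y'):y+y'>0\}\ge Q(0)^2>0 .
\end{equation}
By independence, $\tilde N^pE_\nu\xi_i$ is the mass of the same set under $\mathcal M_n^+\otimes\mathcal M_n^-$. The boundary of this set is a null set for $\mathcal M\otimes\mathcal M$. By Lemma \ref{lem:pairs}(a), the masses are bounded and the part outside a large compact set is uniformly small. So $\kappa<\infty$ and $\tilde N^pE_\nu\xi_i\to\kappa V_+(a)V_-(a)$. This is the assertion, with $\lambda_\nu$ given by (\ref{lambda}).
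\end{proof}

The last lemma of this subsection deals with the endpoints of the support.

\begin{lemma}\label{lem:boundary}
There are constants $D,\eta>0$ such that, for $D\sqrt n\le i\le\eta n$, the expected number of common jumps with index in $[i,2i)$ or in $(n-2i,n-i]$ is at most $C(i^2/n)^\gamma$. The expected number among the first and last $D\sqrt n$ indices is bounded.
\end{lemma}

\begin{proof}
The value of a weighted MLE between two consecutive jumps lies in $(0,1)$, so the corresponding block contains both a zero and a one. The number of jumps in an index interval therefore exceeds neither the number of ones nor the number of zeros in it by more than $1$. Together with (\ref{design}) this proves the last claim.

Put $s=\lceil n/i\rceil$ and $N_1=\lfloor(i^2/n)^{2/3}\rfloor$. Cover $[i,2i)$ by $O(N_1^{3/2})$ groups of $s$ consecutive indices. Fix a group $\Gamma$, let $a$ be the first $a_j$ in it, and consider also $N_1$ adjacent groups on either side. Together these contain of the order $(in)^{1/3}$ indices, which is less than $i/2$ if $D$ is large. By (\ref{design}), for small $\eta$ we have $a\asymp1/s$, $a\le1/4$, and $|a_j-a|\le Ca/\sqrt{N_1}$ on all these groups. The bounds below involve only these indices, so by (\ref{transfer}) we may compute under $P_\nu$.

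Let $b=a(1\pm l/\sqrt{N_1})$ with $1\le l\le c\sqrt{N_1}$. The sums over the groups of $w_j(\dd_j-b)/\sqrt{sa(1-a)}$ satisfy (\ref{hyp}) with $\delta=Cl/\sqrt{N_1}$; their moments are bounded by Rosenthal's inequality, because $sa\asymp1$. We use them as the steps of a walk to the right of $\Gamma$ and, with the opposite sign, of a walk to the left. The variable
\[
\zeta=1+\sum_{j\in\Gamma}(1+|w_j|)(\dd_j+2a)
\]
is independent of both walks, has bounded moments of all orders, and bounds the number of jumps in $\Gamma$.

Suppose that $j\in\Gamma$ is a common jump. Choose $b^*\in[0,1]^2$ with $b_j^-\le b^*\le b_j^+$, and put $L=\sqrt{N_1}|b^*-a|/a$. Relation (\ref{switch}) has two consequences.
\begin{itemize}
\item If $L\le l$, then the right walk with $b=a(1-l/\sqrt{N_1})$ and the left walk with $b=a(1+l/\sqrt{N_1})$, both started at $C\zeta$, stay in $K$. By Lemma \ref{lem:walk}(a), each does so for $k\le N_1$ steps with probability at most $C\zeta^pl^pk^{-p/2}$, given $\zeta$.
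\item If $L\ge l$, then the right walk with $b=a(1+l/\sqrt{N_1})$ or the left walk with $b=a(1-l/\sqrt{N_1})$, started at $0$, has a coordinate at least $-C\zeta$ after $N_1$ steps. If $l$ exceeds a constant $l_0$, its centered endpoint $\bar S$ then satisfies $C\zeta+|\bar S|\ge cl\sqrt{N_1}$.
\end{itemize}
Given $\zeta$, the case $L<l_0$ has probability at most $C\zeta^{2p}N_1^{-p}$. The argument for (\ref{moment}), with $\alpha=4$, bounds the probability of the case $l\le L<2l$ by $C\zeta^{4+2p}l^{2p-4}N_1^{-p}$. This is summable over dyadic $l$. The remaining case $L\ge c\sqrt{N_1}$ has probability at most $C\zeta^4N_1^{-2}$, by Markov's inequality alone. So the expected number of common jumps in $\Gamma$ is $O(N_1^{-p})$. Summing over the groups gives $O(N_1^{3/2-p})=O((i^2/n)^\gamma)$.

We used only the bound on the number of jumps and the existence of a separating slope $b^*$. Both are preserved if we reverse the order and replace $\dd$ by $1-\dd$, so the same proof applies at the right endpoint.
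\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Let $I$ be a finite union of intervals with closure in $(0,R)$. Sums run over the indices with $T_i\in I$. By Lemma \ref{lem:local} we may replace $\Pi_n(I)$ by $\sum\xi_i$. The set $\mathcal E$ is countable, so Lemmas \ref{lem:pairs}(a) and \ref{lem:exact} and dominated convergence give
\[
n^{-\gamma}\sum E_\nu\xi_i\to\int_{G(I)}\lambda_\nu(\varphi(s))\varphi'(s)^{1-\gamma}\,ds=\Lambda(I).
\]
By (\ref{transfer}) the same holds under $P$. This proves (\ref{mean}) and the first statement of (iii). The bounds on $E\,\Pi_n([0,R])$ in (ii) and (iii) follow by summing the bound of Lemma \ref{lem:boundary} over dyadic $i$.

\emph{Part (i).} By Lemma \ref{lem:pairs}, the pairs with $|i-j|\le2W$ contribute $O(n^\gamma(1+WN^{-p}))=o(n^{2\gamma})$ to $E(\sum\xi_i)^2$. For the other pairs, (\ref{transfer}) gives $E\xi_i\xi_j\le(1+\e_n)E_\nu\xi_iE_\nu\xi_j$. Hence $n^{-\gamma}\Pi_n(I)\to\Lambda(I)$ in $L_2$. For small $t$, Lemma \ref{lem:boundary} gives
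\[
\limsup_n n^{-\gamma}E\,\Pi_n([0,t]\cup[R-t,R])\le Ct^{2\gamma}.
\]
So $\Lambda$ is finite, and the convergence in $L_1$ extends to all intervals in $[0,R]$.

\emph{Part (ii).} Now $N^{-p}\sim1/n$. We first note that
\begin{equation}\label{close}
\sum_i\ \sum_{j:\,0<|j-i|\le2W}E_\nu\xi_i\xi_j\to0 ,
\end{equation}
where $T_j$ need not lie in $I$. For each fixed distance $|j-i|$ this follows from Lemma \ref{lem:pairs}(c) and dominated convergence. By Lemma \ref{lem:pairs}(b), the distances exceeding $D$ contribute at most $C(D^{-1/2}+W/n)$.

Let $\tilde\xi_i=\xi_i\prod_{0<|j-i|\le2W}(1-\xi_j)$. By (\ref{close}) and (\ref{transfer}), $\sum\tilde\xi_i=\sum\xi_i$ with probability tending to one, and $\sum E_\nu\tilde\xi_i\to\Lambda(I)$. The $m$th factorial moment of $\sum\tilde\xi_i$ is the sum of $E\tilde\xi_{i_1}\cdots\tilde\xi_{i_m}$ over distinct indices. We distinguish three cases, according to the smallest distance between these indices.
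\begin{itemize}
\item If it is at most $2W$, the term vanishes.
\item If it lies in $(2W,6W]$, the term is at most $(1+\e_n)\prod E_\nu\xi_{i_l}=O(n^{-m})$. There are only $O(n^{m-1}W)$ such terms.
\item If it exceeds $6W$, the factors are independent under $P_\nu$. By (\ref{transfer}), the term is $(1+o(1))\prod E_\nu\tilde\xi_{i_l}+O(n^{-\infty})$.
\end{itemize}
So the factorial moment tends to $\Lambda(I)^m$, and $\Pi_n(I)$ is asymptotically Poisson with mean $\Lambda(I)$. By Kallenberg's theorem \cite{Kal}, point processes converge to a simple limit process without fixed atoms if the means and the probabilities of having no point converge for all such sets $I$. This proves (ii).\qed

\subsection{Proof of Theorem \ref{thm:efron}}
Part (i) is a case of Theorem \ref{thm:main}(i). For the other parts we need to know that many replicates rarely share a jump. This is a version of the known fact that the exponent in the capture problem tends to infinity with the number of pursuers (see \cite{LS} for Brownian motion). We give a direct proof for our walks.

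\begin{lemma}\label{lem:many}
There is an integer $m$ such that $Eq_i^m=O(n^{-5})$, uniformly over interior $i$.
\end{lemma}

\begin{proof}
$Eq_i^m$ is the probability that $T_i$ is a jump in each of $m$ independent replicates, with weights $M_j^{(1)},\dots,M_j^{(m)}$. By Lemma \ref{lem:local}, up to probability $O(n^{-\infty})$ this implies $b_i^+>b_i^-\ge a_i-n^{-1/4}$ in each replicate. Then the walk with steps
\[
(M_j^{(1)},\dots,M_j^{(m)})\,(\dd_j-a_i+n^{-1/4})/\sigma_i,\qquad i\le j<i+n^{1/4},
\]
stays in $[0,\infty)^m$. At the cost of a bounded factor, we may take the weights to be independent Poisson$(1)$ variables.

Fix $\alpha$ with $(3/4)^\alpha\le2^{-20}$. Put $\|z\|^2=m^{-1}\sum_sz_s^2$ and $v_k(z)=(1+\|z\|/\sqrt k)^\alpha$. Let $S$ be a sum of $k$ consecutive steps. By the inequalities of Jensen and Rosenthal, $E\|S\|^{2\alpha}\le(C\sqrt k)^{2\alpha}$ with $C$ independent of $m$. Therefore
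\begin{equation}\label{v}
\{Ev_{2k}(z+S)^2\}^{1/2}\le\bigl(1+C+\|z\|/\sqrt{2k}\bigr)^\alpha .
\end{equation}
Since $1/\sqrt2<3/4$, this is at most $2^{-20}v_k(z)$ if $\|z\|\ge D\sqrt k$, for a constant $D$ independent of $m$.

If $\|z\|<D\sqrt k$, at least half of the coordinates of $z$ are at most $2D\sqrt k$. Let $U_0,U_1,\dots$ be independent standard normal variables. The central limit theorem gives, uniformly as $k\to\infty$,
\[
P(z+S\ge0)\le P\Bigl\{U_0+\min_{1\le s\le m/2}U_s\ge-2D\Bigr\}+o(1).
\]
The probability on the right tends to zero as $m\to\infty$. Choose first $m$ and then $k_0$ large. By (\ref{v}) and the Cauchy--Schwarz inequality we get
\[
E[v_{2k}(z+S);\,z+S\ge0]\le2^{-20}v_k(z)
\]
for all $z$ and $k_0\le k\le n^{1/4}/2$. Iterating over dyadic $k$, and using $v_k\ge1$, shows that the walk survives with probability $O((n^{1/4})^{-20})$.
\end{proof}

From here on $c=1/m$ is fixed. By Markov's inequality,
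\begin{equation}\label{maxq}
P\{q_i>n^{-c}\text{ for some interior }i\}=O(n^{-3}),
\end{equation}
which is the second statement of (iii).

Now take two pairs of replicates, all four independent given the data. Use primes for quantities belonging to the second pair. We claim that, summing over interior indices,
\begin{equation}\label{cross}
\sum_{|i-j|\le2W}E\xi_i\xi_j'\to0 .
\end{equation}
By symmetry we may take $j=i+d$ with $d\ge0$.

If $d\le n^c$, then Lemma \ref{lem:local}, Lemma \ref{lem:pairs}(a) and (\ref{maxq}) give
\[
E\xi_i\xi_j'=Eq_i^2q_j^2+O(n^{-\infty})\le n^{-2c}Eq_i^2+O(n^{-3})=O(n^{-1-2c}).
\]
These terms contribute $O(n^{-c})$. For the remaining terms we pass to i.i.d.\ weights, as in (\ref{transfer}). If $d\ge2N$, then $\xi_{i,N}$ and $\xi'_{j,N}$ are independent, so these terms contribute $O(W/n)$.

Finally let $n^c<d<2N$, and put $e=\lfloor d/2\rfloor$ and $l=n^{c/20}$. We ignore events of probability $O(n^{-\infty})$. By Lemma \ref{lem:local}, $\xi_i\xi_j'=1$ implies $Y_{i,W}^\pm\ge-l$ and $Y_{j,W}^{\prime\pm}\ge-l$. In particular, the independent vectors
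\[
Y_{i,N}^-,\qquad Y_{i,e}^+,\qquad Y_{j,e}^{\prime-},\qquad Y_{j,e}^{\prime+}
\]
are all at least $-l$. By (\ref{arm1}) this has probability at most $Cl^{4p}N^{-p/2}d^{-3p/2}$. Moreover, the walk (\ref{steps}) with $b=a_i-l/\sqrt N$ stays in $K$ for $W$ steps, and by Rosenthal's inequality its position after $d+e$ steps is at most $Cl\sqrt d$. So its continuation, restarted at $Cl\sqrt d$, survives at least $N/l^2$ further steps. This event is independent of the four vectors. By Lemma \ref{lem:walk}(a) it has probability at most $Cl^{2p}(d/N)^{p/2}$. Since $p=3/2$, the product of the two bounds is $O(l^9n^{-1}d^{-3/2})$. These terms contribute $O(l^9n^{-c/2})=o(1)$, and (\ref{cross}) is proved.

Delete every point of $\Pi_n$ or $\Pi_n'$ which has another point of either process within $2W$ indices. By (\ref{close}) and (\ref{cross}), with probability tending to one no interior point is deleted. The factorial moment computation in the proof of Theorem \ref{thm:main}(ii) then shows that $\Pi_n(I)+\Pi_n'(I')$ is asymptotically Poisson with mean $\Lambda(I)+\Lambda(I')$, for any two sets $I,I'$ of the kind used there. By Kallenberg's theorem on two copies of $(0,R)$, the pair $(\Pi_n,\Pi_n')$ converges to a pair $(\Pi,\Pi')$ of independent Poisson processes.

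For a bounded continuous functional $\Phi$, it follows that $E_{M|Z}\Phi(\Pi_n)$ has mean tending to $E\Phi(\Pi)$ and second moment
\[
E\,\Phi(\Pi_n)\Phi(\Pi_n')\to\{E\Phi(\Pi)\}^2 .
\]
So it converges in probability to $E\Phi(\Pi)$. Since $\gamma=0$, the map $F_0$ takes $\Lambda$ to the measure $\lambda_2(a)\,da$, and (ii) follows.

In the same way, $\sum_{T_i\in I}q_i^2=E_{M|Z}\Pi_n(I)$ has mean tending to $\Lambda(I)$. By (\ref{cross}) and (\ref{transfer}), its second moment satisfies $E\,\Pi_n(I)\Pi_n'(I)\le\Lambda(I)^2+o(1)$. This proves the first statement of (iii).\qed

\end{document}
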